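# A convexity characterization of admissible classification rules and its applications to scale selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classification rule is admissible if no other rule has an expected error at most as large for every distribution and smaller for some. We determine all admissible two-class rules at every sample size. They are the rules that label a new point so as to maximize a strictly convex function of the completed data image, where the function may depend on the unlabelled points. For rules that are continuous at generic configurations, the same criterion decides admissibility among distributions with densities. We then study the Gaussian scale-space classifier. Choosing its scale by cross-validated error is inadmissible for large samples, for any number of folds and any candidate set containing two scales at a fixed ratio. Another rule is never worse, and is better by a constant on a smooth distribution that depends on the sample size. Finally, we give an explicit data-driven scale that is admissible at every sample size $l\ge2$. For bounded densities of bounded support, it converges to the Bayes risk and adapts to smoothness of order at most one.

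**Keywords:** Admissibility; Cross-validation; Pattern classification; Visual classification method

## 1. Introduction

Pattern classification seeks a rule that predicts the label of a new point from examples drawn from an unknown distribution. Many different rules converge to the Bayes risk [8], so convergence does not tell us which of them can be improved at a given sample size. The classical criterion for this is admissibility, which rejects a rule if some competitor is never worse and sometimes better.

The visual classification method (VCM) [21] regards the sample as an image, blurs it by the heat equation, and classifies by the sign of the result. Meng, Leung and Xu [13] showed that it converges to the Bayes risk when the scale is cross-validated in a suitable window. They left the improvement of its finite-sample performance as a problem. Our aim is to decide exactly when a rule can be improved at no cost, and to apply the answer to scale selection. There are three results.

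- A rule is admissible over all distributions if and only if it maximizes a strictly convex function of the image completed by the new point (Theorem 1). Theorem 2 treats distributions with densities.
- For large samples, the cross-validated VCM is inadmissible, with a gain that does not vanish as the sample grows (Theorem 3).
- Maximizing a penalized image energy jointly over label and scale is admissible. For bounded densities of bounded support, it also satisfies an oracle inequality (Theorem 4).

Earlier admissibility results compare rules within a family. Cover and Hart [7] showed that no $k$-nearest-neighbor rule dominates the single nearest neighbor rule, and Cline [6] identified the kernels that are admissible among kernel density estimators. Uniform comparisons with random guessing appear in [3,20]. General complete class theorems describe admissible rules through priors, their limits, or hierarchies of priors [5,14]. Our criterion involves no prior and reduces to finite systems of linear inequalities. The closest precedent we know for Theorem 3 is the inadmissibility of preliminary-test estimators of a normal mean under squared loss [17].

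Several ideas come from elsewhere. Viewing predictions as oriented edges between labelled samples is the one-inclusion idea of [10]. Lemma 1 combines a duality familiar from revealed preference [1,16] with the relation between nonnegative polynomials, the arithmetic–geometric mean inequality and convex functions [4,15]. The criterion in Theorem 4 is related to penalized estimation of quadratic functionals [11] and to scale selection by maximal response [12].

Section 2 formulates the problem. Section 3 proves the characterization, Section 4 applies it to the VCM, and Section 5 concludes.

## 2. Visual classification method and admissibility

Let $D=((x_i,y_i))_{i=1}^l$ and a test pair $(x_0,y_0)$ be i.i.d. from a distribution $F$ on $\mathbb R^n\times\{-1,1\}$. A *rule* is a Borel function $\psi(x;D)\in[-1,1]$, the mean of the possibly randomized output label. It may depend on the order of the sample. Its expected risk is

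$$R(\psi,F)=\tfrac12\bigl(1-E[y_0\,\psi(x_0;D)]\bigr).$$

A rule $\psi'$ *dominates* $\psi$ on a class of distributions if $R(\psi',F)\le R(\psi,F)$ throughout the class, with strict inequality for some member. A rule that is not dominated is *admissible*. We consider the class $\mathcal P$ of all distributions, and the class $\mathcal P_{ac}$ of those whose attribute vector has a density.

The *image* of $D$ is the signed measure $s_D=\sum_i y_i\delta_{x_i}$. At scale $\sigma$, the VCM outputs the sign of

$$f^l_\sigma(x)=\frac1l\sum_{i=1}^l y_i\,g_\sigma(x-x_i),\qquad g_\sigma(x)=(2\pi\sigma^2)^{-n/2}e^{-|x|^2/2\sigma^2}.$$

The *design* of $(x;D)$ is the multiset $\{x,x_1,\dots,x_l\}$. Labelling its $l+1$ points in all possible ways gives a finite set of images. A function $Q$ on this set is *strictly convex* if

$$Q(s)<\sum_j\lambda_jQ(s_j)$$

whenever $s=\sum_j\lambda_js_j$ is a convex combination of images $s_j\ne s$.

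A label $y$ is *possible* at $(x;D)$ if $\psi(x;D)\neq-y$. We say that $\psi$ *maximizes* $Q$ on a design if

$$Q(s_D+y\delta_x)\ge Q(s_D-y\delta_x)\tag{1}$$

for every $(x;D)$ with this design and every label $y$ possible there.

**Remark 1.** If the design has no repeated point, a constant $Q$ is strictly convex. The condition therefore constrains only designs with repetitions. Theorem 2 shows that, under a continuity assumption, these designs also decide admissibility for distributions with densities.

## 3. Theoretical conclusions on admissible rules

We begin with an algebraic lemma. Fix a finite set $A\subset\mathbb R^n$ and variables $p_{x,y}$, for $x\in A$ and $y=\pm1$. A *table* is a vector $v=(v_{x,y})$ of nonnegative integers with sum $l+1$, and $p^v$ is the associated monomial. The design $\alpha(v)=(v_{x,1}+v_{x,-1})_x$ and the image $(v_{x,1}-v_{x,-1})_x$ are linear in $v$, and together they determine $v$.

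A *move* $v\to w$ changes one label and so preserves the design. A label $y$ at $(x;D)$ defines the move from the table of $D\cup(x,-y)$ to that of $D\cup(x,y)$. We call a polynomial *nonnegative* if it is nonnegative for $p\ge0$.

**Lemma 1.** *Let $\mathcal M$ be a set of moves, and let $\mathcal C$ be the convex cone generated by the polynomials $p^v-p^w$ for $(v\to w)\in\mathcal M$. Exactly one of the following holds.*

(i) *$\mathcal C$ contains a nonzero nonnegative polynomial.*

(ii) *Every design in $A$ carries a strictly convex $Q$ such that $Q(w)\ge Q(v)$ for all moves $v\to w$ of $\mathcal M$ with that design.*

**Proof.** *Step 1: The two statements exclude each other.* Assume (ii), and let $\sum_vc_vp^v\in\mathcal C$ be nonzero and nonnegative. Let $S=\{v:c_v\neq0\}$. Choose a design $\alpha$ of largest Euclidean norm among those occurring in $S$. Let $q$ be the maximum of $Q$ over the tables in $S$ with design $\alpha$.

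Every table $v$ attaining this maximum is a vertex of the convex hull of $S$. Otherwise it would be a convex combination of other members of $S$. These would all have design $\alpha$, by strict convexity of the squared norm, and this would contradict the strict convexity of $Q$.

Choose a vector $\theta$ exposing $v$, substitute $p_{x,y}=e^{r\theta_{x,y}}$, and let $r\to\infty$. Nonnegativity gives $c_v>0$. Hence

$$\sum_{v:\ \alpha(v)=\alpha,\ Q(v)\ge q}c_v>0.$$

But this linear functional of the coefficients is at most zero on each generator of $\mathcal C$, because moves do not decrease $Q$. This is a contradiction.

*Step 2: If (i) fails, then (ii) holds.* Let $\mathcal N$ be the set of nonnegative homogeneous polynomials of degree $l+1$ with integral one over the probability simplex. It is convex and compact, and it is disjoint from the closed cone $\mathcal C$. By strict separation, some linear functional $\Lambda$ is nonpositive on $\mathcal C$ and positive on $\mathcal N$.

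Put $Q(v)=\Lambda(p^v)$. Then $Q(w)\ge Q(v)$ on $\mathcal M$. If $v=\sum_j\lambda_jv_j$ is a convex combination with $v_j\ne v$, the polynomial $\sum_j\lambda_jp^{v_j}-p^v$ is nonzero. It is nonnegative by the arithmetic–geometric mean inequality. Applying $\Lambda$ gives strict convexity. □

**Theorem 1.** *For every $l\ge1$ and $n\ge1$, a rule is admissible on $\mathcal P$ if and only if, on every design, it maximizes a strictly convex function of the image.*

**Proof.** *Step 1: The gain of a competitor.* For a second rule $\psi'$, put

$$\Phi\bigl((x_i,y_i)_{i=0}^l\bigr)=\sum_\pi y_{\pi(0)}\,(\psi'-\psi)\bigl(x_{\pi(0)};(x_{\pi(i)},y_{\pi(i)})_{i=1}^l\bigr),$$

where $\pi$ runs over the permutations of $\{0,\dots,l\}$. Then

$$R(\psi,F)-R(\psi',F)=\frac1{2(l+1)!}\int\Phi\,dF^{l+1}.\tag{2}$$

If $F$ is supported on $A\times\{-1,1\}$ with masses $p_{x,y}$, the same gain equals

$$\frac12\sum_{x,D}(\psi'-\psi)(x;D)\,(p_{x,1}-p_{x,-1})\prod_{i=1}^lp_{x_i,y_i}.\tag{3}$$

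Probability can only be shifted away from a possible label. Thus (3) belongs to the cone $\mathcal C$ generated by the moves of the possible labels.

*Step 2: Sufficiency.* Suppose the functions $Q$ exist and $\psi'$ is never worse than $\psi$. For each finite $A$, the polynomial (3) is nonnegative by homogeneity, so it vanishes by Lemma 1. Its coefficients are positive multiples of the values of $\Phi$ over $A$. Hence $\Phi$ vanishes everywhere, and (2) shows that the two rules have equal risks.

*Step 3: Necessity.* Suppose some design has no such $Q$, and let $A$ be its support. Lemma 1 gives a nonzero nonnegative $P\in\mathcal C$. For each move used in $P$, choose a pair $(x;D)$ that produces it, and shift a small amount of probability there to the opposite label. Leave $\psi$ unchanged elsewhere.

With shifts proportional to the weights of the moves, the gain under any $F$ is $\varepsilon P(p)$, where $\varepsilon>0$ is fixed and $p_{x,y}=F(\{(x,y)\})$. This is never negative and is sometimes positive. □

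Changing a rule on a Lebesgue null set can alter its admissibility on $\mathcal P$, so densities need a separate statement. Call $y$ *nearly possible* at $(x;D)$ unless $\psi(x';D')\to-y$ as the attribute vectors of $(x';D')$ tend to those of $(x;D)$, with the labels held fixed. At a point of continuity of $\psi$, this is the same as being possible.

Call $\psi$ *generically continuous* if, for almost every $(a_0,\dots,a_l)\in(\mathbb R^n)^{l+1}$, it is continuous at each $(x;D)$ whose attribute vectors lie in $\{a_0,\dots,a_l\}$, repetitions allowed. Continuous randomized rules have this property. So do rules that are constant on the cells of a partition with null boundaries.

**Theorem 2.** *A rule $\psi$ is admissible on $\mathcal P_{ac}$ if the following holds for almost every $(a_0,\dots,a_l)$: each design in $\{a_0,\dots,a_l\}$ carries a strictly convex $Q$ satisfying (1) for all nearly possible labels. If $\psi$ is generically continuous, this condition is also necessary.*

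**Proof.** *Step 1: Sufficiency.* Let $\psi'$ be no worse than $\psi$ on $\mathcal P_{ac}$. Choose a tuple of distinct points that satisfies the condition and is a Lebesgue point of $\Phi$ for every labelling. Almost every tuple qualifies.

Let $A=\{a_0,\dots,a_l\}$, and spread each mass $p_{a,y}$ uniformly over the ball of radius $\delta$ around $a$. The gain is a nonnegative polynomial of the form (3), with $\psi$ and $\psi'$ replaced by their averages over products of balls.

Along a sequence $\delta\to0$, these finitely many averages converge. A label with positive probability under the limit of $\psi$ is nearly possible. The limiting polynomial thus belongs to the cone generated by the moves of nearly possible labels, and it vanishes by Lemma 1.

By (2), its coefficient of $\prod_ip_{a_i,y_i}$ is $\frac12\Phi((a_i,y_i)_{i=0}^l)$. Hence $\Phi=0$ almost everywhere, and the risks agree on $\mathcal P_{ac}$.

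*Step 2: Necessity.* If the condition fails for a generically continuous rule, it fails at a tuple where the required continuity holds. Lemma 1 supplies a nonzero nonnegative $P$ built from moves of possible labels.

Surround the points of the tuple by small disjoint balls $B_a$. Each of the finitely many possible labels keeps a probability bounded away from zero on the corresponding product of balls. We can therefore make the shifts of Theorem 1, Step 3, throughout these products. The gain is $\varepsilon P(p)$ with $p_{a,y}=F(B_a\times\{y\})$. It is nonnegative on $\mathcal P$ and positive for some member of $\mathcal P_{ac}$. □

These theorems give a decision-theoretic basis to a form of transduction [19], also used in predictive normalized maximum likelihood [9]. One tries each label for the new point, refits, and keeps the label that fits best.

**Corollary 1.** *For a hypothesis set $H$, a loss $\ell$ and a penalty $\Omega$, suppose that*

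$$J\bigl((x_i,y_i)_{i=0}^l\bigr)=\inf_{h\in H}\Bigl\{\sum_{i=0}^l\ell(h,x_i,y_i)+\Omega(h)\Bigr\}$$

*is finite. A rule that minimizes $J(D\cup(x,y))$ over $y$ is admissible on $\mathcal P$ if it resolves ties by the majority of the training labels located at $x$. Remaining ties may be resolved arbitrarily.*

*Conversely, on each design, every admissible rule on $\mathcal P$ minimizes such a $J$, with $H$ finite, $\ell(h,x,y)=-yh(x)$, and no hypothesis optimal for two different images.*

**Proof.** On a fixed design, $-J$ is a supremum of affine functions of the image $s$. For small $\varepsilon>0$, the rule maximizes the strictly convex function $-J+\varepsilon\sum_xs(\{x\})^2$. Theorem 1 applies.

Conversely, take $Q$ from Theorem 1. Strict convexity and separation give, for each image $s$, a vector $h_s$ with

$$Q(s')>Q(s)+\langle h_s,s'-s\rangle\qquad(s'\ne s).\tag{4}$$

Set $H=\{h_s\}$ and $\Omega(h_s)=\langle h_s,s\rangle-Q(s)$. Then $J=-Q$, and $h_s$ is optimal only at $s$. □

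Inequalities (1) and (4) are linear in the unknowns $Q(s)$ and $h_s$. Testing a design is therefore a linear feasibility problem.

The simplest obstruction arises when only the labels at one location vary. The increments of $Q$ along that line must increase. So, with the other data fixed, an admissible rule cannot output $+1$ at $x$ when all training labels at $x$ are $-1$, and also output $-1$ when they are all $+1$. We next show that cross-validation does exactly this.

## 4. Applications to the scale selection of the VCM

### 4.1. Cross-validation is inadmissible

Partition $\{1,\dots,l\}$ into any number of folds, each of size at most $2l/3$. This includes leave-one-out and the usual $k$-fold schemes. For each $\sigma$, count the points misclassified by the VCM trained outside their own fold. The rule $\psi_{CV}$ selects a minimizer of this count in a set $\Sigma\subset(0,\infty)$ and applies the VCM at that scale to the whole sample. Ties may be resolved in any measurable way. The strategy of [13] has this form, with $\Sigma$ an interval whose endpoints have a fixed ratio.

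**Theorem 3.** *For each $\rho>1$ there are $c(\rho)>0$ and $l_0(\rho)$ with the following property. Let $l\ge l_0(\rho)$ and $n\ge1$, and let $\Sigma$ contain two scales with ratio $\rho$. Then there is a rule $\psi'$ such that*

$$R(\psi',F)\le R(\psi_{CV},F)\quad\text{for all }F\in\mathcal P,$$

*and*

$$R(\psi',F_*)\le R(\psi_{CV},F_*)-c(\rho)$$

*for some $F_*$ with a smooth density and Bayes risk zero. The distribution $F_*$ depends on $l$ and on the two scales.*

The set $\Sigma$ may be a pair, a grid, an interval, or all of $(0,\infty)$.

**Proof.** Write the kernel as $e^{-t|x-x'|^2}$. After rescaling, the candidate values of $t$ include $1$ and $T=\rho^2$. All constants below depend only on $T$.

*Step 1: A reversal that never hurts.* Fix a ball $A$. A *background* consists of a nonempty set $I\subset\{1,\dots,l\}$ and labelled points outside $A$ for the indices not in $I$. Call it *contrary* if, for both values of $y$, the rule outputs $-y$ whenever $x\in A$ and all points indexed by $I$ lie in $A$ with label $y$.

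Given a measurable set $\mathcal G$ of contrary backgrounds, let $\psi'$ output $y$ in these cases and agree with $\psi_{CV}$ otherwise. Write $p_\pm=F(A\times\{\pm1\})$, and let $\mathcal G_I$ be the part of $\mathcal G$ with index set $I$. Then

$$R(\psi_{CV},F)-R(\psi',F)=\sum_IF^{\,l-|I|}(\mathcal G_I)\,(p_+-p_-)\bigl(p_+^{|I|}-p_-^{|I|}\bigr)\ge0.\tag{5}$$

If $p_-=0$, this equals $p_+$ times the probability that the sample has its background in $\mathcal G$. It remains to make both factors bounded below.

We build $F_*$ from sites on the first coordinate axis. Each site has a signed weight, whose sign is its label. Eventually each site becomes a ball of radius $\eta$, with probability equal to its absolute weight divided by the total absolute weight $W$.

*Step 2: Six sites that switch the selected scale.* Choose $1<t_1<t_2<t_3<t_4<T$. Define $r>0$ by $1+2r=t_4/t_2$, and put $K=2e^{2T}$. Take the following sites.

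| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| position $z_j$ | $-r$ | $0$ | $1$ | $L$ | $L+1$ | $L-2$ |
| weight $w_j$ | $\pm\zeta$ | $1$ | $-e^{t_4}$ | $2$ | $-2eK$ | $2e^4K'$ |

Let $\varphi_j(t)=\sum_iw_ie^{-t(z_j-z_i)^2}$. We claim that $L$, $K'$, $\zeta\in(0,1/4)$ and $\tau\in(3/4,1)$ can be chosen so that:

- **(a)** For either sign of $w_1$, we have $\varphi_1<0$ on $[1/2,t_1]$ and $\varphi_1>0$ on $[t_3,2T]$.
- **(b)** For either sign of $w_1$, we have $\varphi_2<0$ on $[1/2,t_3]$ and $\varphi_2(T)>0$. At $t=1$ and $t=T$, the functions $\varphi_3,\varphi_5,\varphi_6$ have the signs of $w_3,w_5,w_6$.
- **(c)** If $w_1=\zeta$, then $\varphi_4(1)>0$ and $\varphi_4<0$ on $[t_1,2T]$. If $w_1=-\zeta$, then $\varphi_4<0$ on $[\tau,2T]$.

First take $\zeta=0$, $K'=K-1$ and $L=\infty$. Then

$$\varphi_1=e^{-tr^2}\bigl(1-e^{t_4(1-t/t_2)}\bigr),\qquad\varphi_2=1-e^{t_4-t}.$$

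For $t\ge1$ we also have

$$\varphi_3\le1-e^{t_4}<0,\qquad\varphi_5\le2(1-eK+e^{-5}K)<0,\qquad\varphi_6\ge2\bigl(e^4(K-1)-eK\bigr)>0.$$

So (a) and (b) hold. With $u=t-1\in[0,2T-1]$,

$$\tfrac12\varphi_4=(1-e^{-4u})-Ke^{-u}(1-e^{-3u})\le-\tfrac23(1-e^{-3u}),$$

because $Ke^{-u}\ge2$ and $1-e^{-4u}\le\frac43(1-e^{-3u})$. Thus $\varphi_4(1)=0$, $\varphi_4'(1)<0$, and $\varphi_4<0$ on $(1,2T]$.

For finite $L$, adjust $K'$ to keep $\varphi_4(1)=0$. As $L\to\infty$, the adjustment tends to zero and all the functions converge in $C^1[1/2,2T]$. Fix $L$ so large that these sign properties persist.

The first site adds $w_1e^{-t(L+r)^2}$ to $\varphi_4$. A small $\zeta>0$ therefore preserves (a) and (b) and gives (c), with $\tau$ supplied by continuity.

*Step 3: Sites that exclude fine scales.* Put $\theta=3T/2$ and $d=1+1/\theta$, so that $\theta(d^2-1)=d+1$. Add $m=\lceil5000\,l/W\rceil$ triples of sites. Each triple has a centre $o$ and two outer sites $o+1$ and $o-d$, with respective weights

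$$5/m,\qquad-5\Gamma/m,\qquad5\Gamma e^{d+1}/m.$$

Their total weight does not depend on $m$. The six sites of Step 2 form one group and each triple forms another. The balls of different groups are placed at distance at least $l$ from each other.

A fold's training set has size $l'\in[l/3,l]$. Its expected count at a given centre is $\lambda=5l'/(Wm)$, which lies in $[1/4000,1/1000]$ for large $l$. In units of $\Gamma\lambda$, the expected contributions of the two outer sites to the votes at $o$, $o+1$ and $o-d$ are

$$e^{-t}\bigl(e^{(\theta-t)(d^2-1)}-1\bigr),\qquad-1+e^{d+1-t(d+1)^2},\qquad e^{d+1}-e^{-t(d+1)^2}.\tag{6}$$

At $t=1$ and $t=T$, all three have the correct signs. At the centre, the ratio of the positive term to the negative term decreases in $t$ and is below one at $t=2T$.

Fix a small $\varepsilon>0$. Call a sample point in a triple *exceptional* if, in the training set of its fold, one of the following occurs in that triple:

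- an outer count differs from its mean by more than a fraction $\varepsilon$;
- the centre count exceeds $\varepsilon\Gamma\lambda$;
- the point itself lies at the centre, and the centre count is nonzero.

For small $\varepsilon$ and $\eta$, the signs in (6) and the monotonicity of the ratio persist for every nonexceptional point. Other groups contribute at most $le^{-tl^2}$, which is negligible relative to $e^{-4t}$ uniformly in $t\ge1$. Hence, for large $l$:

- **(d)** Every nonexceptional point in a triple is correctly classified at $t=1$ and $t=T$. Every nonexceptional centre point is misclassified for all $t\ge2T$.

A point is independent of the training set of its fold. By Chernoff's bound, the first two exceptions have probability at most $Ce^{-c\Gamma}$, where $C$ and $c$ depend only on $\varepsilon$. For a centre point, the third has probability at most $10^{-3}$. The expected number of exceptional points is therefore at most

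$$\frac lW\Bigl(0.005+5\bigl(1+\Gamma+\Gamma e^{d+1}\bigr)Ce^{-c\Gamma}\Bigr).$$

Fix $\Gamma$ so that this is at most $0.01\,l/W$. This choice does not depend on $W$.

*Step 4: Two sites that exclude coarse scales.* Put $\tau'=(1+\tau)/2$. Add a further distant group consisting of sites 7 and 8, at mutual distance $b$, with weights $4$ and $-4e^{\tau'b^2}$. Choose $b$ so large that $4e^{(\tau'-1/2)b^2}$ exceeds twice the total absolute weight of all sites other than site 8. This fixes $W$.

For $t\le1/2$, site 8 outvotes all other sites at site 7, wherever they lie. For $t\in[1/2,2T]$, other groups are negligible, and the vote at site 7 is $4(1-e^{(\tau'-t)b^2})$. Consequently:

- **(e)** Site 7 is misclassified for all $t\le\tau$. Sites 7 and 8 are correctly classified at $t=1$ and $t=T$.

*Step 5: The distribution and the backgrounds.* Define $F_*$ by giving each ball a smooth density, its prescribed probability and its label, with label $+1$ at site 1. Let $A$ be the ball at site 1. Let $\mathcal G$ be the event that all sample points lie in the balls and that the following two conditions hold.

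- In the full sample and in each fold's training set, the frequencies of balls $1,\dots,8$ and of the union of the centres are within $\delta$ of their probabilities.
- At most $0.1\,l/W$ points are exceptional.

This event depends only on the background. Choose $\delta<\min(0.01,\zeta)/W$. Take $\delta$ and $\eta$ small enough that, on $\mathcal G$ and for large $l$, the signs in (a)–(c) and (e) hold for the empirical votes throughout the balls, both for the fold classifiers and for the full-sample classifier. This is possible because the inequalities are strict on compact subsets of $[1/2,2T]$, while Step 4 gives a uniform margin for $t\le1/2$.

Hoeffding's inequality, a union bound over at most $l$ folds, and Markov's inequality show that $\mathcal G$ has probability at least $0.8$ for large $l$.

*Step 6: The backgrounds in $\mathcal G$ are contrary.* Let $N(t)$ be the cross-validation error count in units of $l/W$. Whichever common label the points in $A$ carry, (e) gives $N(t)\ge3.9$ for $t\le\tau$, and (d) gives $N(t)\ge4.8$ for $t\ge2T$.

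Suppose the labels in $A$ are $+1$. At $t=1$, errors occur only at sites 1 and 2 and at exceptional points, so $N(1)<1.4$. On $[t_1,2T]$, site 4 is misclassified, so $N\ge1.9$. Every minimizer therefore lies in $(\tau,t_1)$. By (a), the rule outputs $-1$ on $A$.

Suppose the labels in $A$ are $-1$. At $t=T$, errors occur only at sites 1 and 4 and at exceptional points, so $N(T)<2.4$. On $[\tau,t_3]$, sites 2 and 4 are both misclassified, so $N\ge2.9$. Every minimizer therefore lies in $(t_3,2T)$. By (a), the rule outputs $+1$ on $A$.

Thus (5) applies, and the theorem holds with $c(\rho)=0.8\,\zeta/W$. □

The mechanism is indirect. The labels in $A$ change the validation result at site 4. This changes the selected scale, which then reverses the prediction in $A$ against those same labels.

### 4.2. An admissible data-driven scale

Theorem 1 suggests a remedy: select the scale by a convex criterion in which the new point takes part. For $l\ge2$, put $v_\sigma=g_\sigma(0)/(l-1)$, and score the completed sample by

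$$Q_\sigma=\frac1{l(l-1)}\sum_{0\le i\ne j\le l}y_iy_j\,g_\sigma(x_i-x_j)-3v_\sigma.\tag{7}$$

Given $x_0=x$, the rule $\psi_*$ maximizes (7) jointly over $y_0\in\{-1,1\}$ and $\sigma$ in a finite set $\Sigma$. Let $U_\sigma$ be the part of the normalized sum with $i,j\ge1$. Then

$$Q_\sigma=U_\sigma+\frac{2y_0f^l_\sigma(x)}{l-1}-3v_\sigma.\tag{8}$$

Thus $\psi_*$ is the VCM at a selected scale $\hat\sigma(x)$. The numbers $U_\sigma$ are computed once, and each prediction then takes $O(nl|\Sigma|)$ operations.

For a distribution with attribute density $p$, write

$$f(x)=E[y\mid x]\,p(x),\qquad f_\sigma=g_\sigma*f,\qquad b_\sigma=\langle f,f-f_\sigma\rangle.$$

Let $R^*(F)$ denote the Bayes risk.

**Theorem 4.** *Let $l\ge2$.*

(i) *For every nonempty finite $\Sigma$ and every measurable resolution of ties, $\psi_*$ is admissible on both $\mathcal P$ and $\mathcal P_{ac}$.*

(ii) *Let $\Sigma=\{2^{-j}:0\le j\le\log_2l\}$. If $p\le B$ and $p$ vanishes outside a bounded Borel set $X$, then*

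$$R(\psi_*,F)-R^*(F)\le C_n|X|^{1/2}\left(\min_{\sigma\in\Sigma}\Bigl\{b_\sigma+\frac1{l\sigma^n}\Bigr\}+\frac{B\log l}{l}\right)^{1/2},\tag{9}$$

*where $|X|$ is Lebesgue measure and $C_n$ depends only on $n$.*

**Proof.** *Step 1: Admissibility.* On a fixed design, $Q_\sigma$ is a constant plus a positive multiple of $s^\top G_\sigma s$. Here $s$ is the image, and $G_\sigma$ is the Gaussian Gram matrix of the distinct points, which is positive definite. Hence $Q=\max_\sigma Q_\sigma$ is strictly convex, and $\psi_*$ maximizes it.

Since $Q$ is continuous in the attribute vectors, (1) also holds for nearly possible labels. Theorems 1 and 2 give (i).

*Step 2: The selected scales.* By Plancherel's identity, $b_\sigma$ is the integral of $1-e^{-\sigma^2|\xi|^2/2}$ against the spectral energy of $f$. It is therefore nondecreasing in $\sigma$, and $\|f-f_\sigma\|_2^2\le b_\sigma$.

Let $F_l$ be the empirical distribution. Hoeffding's decomposition gives

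$$U_\sigma=\|f\|_2^2+2(F_l-F)(yf)-b_\sigma+e_\sigma,\qquad e_\sigma=2(F_l-F)\bigl(y(f_\sigma-f)\bigr)+W_\sigma,$$

where $W_\sigma$ is the degenerate part of $U_\sigma$. For independent attribute vectors, $Eg_\sigma(x_1-x_2)^2\le Bg_\sigma(0)$. Hence $EW_\sigma^2\le2Bv_\sigma/l$. With $r_\sigma=b_\sigma+v_\sigma$, orthogonality gives $Ee_\sigma^2\le4Br_\sigma/l$.

Put $Z=\sum_{\sigma\in\Sigma}e_\sigma^2/(2r_\sigma)$. Then

$$EZ\le2B|\Sigma|/l,\qquad|e_\sigma|\le r_\sigma/2+Z\quad(\sigma\in\Sigma).$$

After maximizing over $y_0$, the middle term of (8) lies in $[0,2v_\sigma]$. So $r_{\hat\sigma}-e_{\hat\sigma}\le3r_\sigma-e_\sigma$ for every $\sigma\in\Sigma$. Simultaneously for all $x$, it follows that

$$r_{\hat\sigma(x)}\le\Delta:=7\min_{\sigma\in\Sigma}r_\sigma+4Z.\tag{10}$$

*Step 3: The stochastic error.* Expand $\|f^l_\sigma-f_\sigma\|_2^2$ as a double sum. Its diagonal is at most $4\|g_\sigma\|_2^2/l\le4v_\sigma$, and its off-diagonal part is $\frac{l-1}{l}W_{\sqrt2\sigma}$. Thus

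$$\|f^l_\sigma-f_\sigma\|_2^2\le5v_\sigma+\frac{W_{\sqrt2\sigma}^2}{4v_\sigma}.$$

Let $Z'$ be the sum of the last term over $\Sigma$, so that $EZ'\le B|\Sigma|/(2l)$. The $v_\sigma$ form a geometric sequence with ratio $2^n$. Therefore

$$\sum_{\sigma\in\Sigma:\ v_\sigma\le\Delta}\|f^l_\sigma-f_\sigma\|_2^2\le10\Delta+Z'.\tag{11}$$

*Step 4: The bias.* Let $\kappa$ be the largest scale in $\Sigma$ with $b_\kappa\le\Delta$, and put $h=f-f_\kappa$. For $\sigma\le\kappa$, write

$$f_\sigma-f=(g_\sigma*h-h)+(g_\sigma*f_\kappa-f_\kappa).$$

The maximal theorem [18] states that $\|\sup_\sigma|g_\sigma*h|\|_2\le C_n\|h\|_2$, and here $\|h\|_2^2\le b_\kappa$. For the second term, put $a=\kappa^2|\xi|^2/2$ and note that

$$\sum_{j\ge0}\bigl(1-e^{-a4^{-j}}\bigr)^2e^{-2a}\le\tfrac{16}{15}a^2e^{-2a}\le1-e^{-a}.$$

By Plancherel's identity, the squared $L^2$ norms of the second term sum to at most $b_\kappa$ over the dyadic scales $\sigma\le\kappa$. Consequently,

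$$\Bigl\|\max_{\sigma\in\Sigma,\ \sigma\le\kappa}|f_\sigma-f|\Bigr\|_2^2\le C_n\Delta.\tag{12}$$

*Step 5: The risk.* Combining (10)–(12) gives

$$E\int\bigl(f^l_{\hat\sigma(x)}(x)-f(x)\bigr)^2dx\le C_n\Bigl(\min_{\sigma\in\Sigma}r_\sigma+B|\Sigma|/l\Bigr).$$

Given $D$, the excess risk is the integral of $|f|$ over the set where the output differs from the sign of $f$. On that set, $|f|\le|f^l_{\hat\sigma}-f|$. The Cauchy–Schwarz inequality gives (9). □

Under the assumptions of (ii), $b_\sigma\to0$ as $\sigma\to0$. The risk of $\psi_*$ thus converges to the Bayes risk, without any continuity assumption on $f$. Moreover,

$$b_\sigma=\frac12\int g_\sigma(u)\,\|f(\cdot+u)-f\|_2^2\,du.$$

If $\|f(\cdot+u)-f\|_2\le M|u|^\beta$ for some $0<\beta\le1$, then (9) gives excess risk $O(l^{-\beta/(2\beta+n)})$, although the rule uses neither $\beta$ nor $M$. This is the known minimax order under Hölder smoothness without a margin condition [2,22].

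Part (i) also covers a single scale. Together with Theorem 3, it shows that for a fixed candidate set, the cross-validated VCM is admissible at all large sample sizes exactly when that set has one element.

## 5. Conclusion and discussion

Admissible classification is the maximization of a strictly convex function of the completed data image. This describes every admissible rule on the class of all distributions, and every generically continuous admissible rule on the class of densities. For the VCM, selecting the scale by cross-validated error violates the principle in large samples. Selecting it by penalized image energy satisfies the principle and retains convergence and adaptation under the stated assumptions.

The results have limits. The constant in Theorem 3 is small, and the distribution attaining it is specially constructed, so the theorem does not predict the gain on ordinary data. The rule of Theorem 4 is not claimed to dominate cross-validation. Two questions remain open here: a characterization on densities without the continuity assumption, and an efficiently computable rule that is admissible and also dominates cross-validation.

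## References

[1] S.N. Afriat, The construction of utility functions from expenditure data, International Economic Review 8 (1967) 67–77.

[2] J.-Y. Audibert, A.B. Tsybakov, Fast learning rates for plug-in classifiers, Annals of Statistics 35 (2007) 608–633.

[3] K. Bleakley, A. Ramdas, Extreme classification: beating chance with one training example from each class, arXiv:2609.20897, 2026.

[4] G. Blekherman, F. Rincón, R. Sinn, C. Vinzant, J. Yu, Moments, sums of squares, and tropicalization, preprint, 2022.

[5] L.D. Brown, A complete class theorem for statistical problems with finite sample spaces, Annals of Statistics 9 (1981) 1289–1300.

[6] D.B.H. Cline, Admissible kernel estimators of a multivariate density, Annals of Statistics 16 (1988) 1421–1427.

[7] T.M. Cover, P.E. Hart, Nearest neighbor pattern classification, IEEE Transactions on Information Theory 13 (1967) 21–27.

[8] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996.

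[9] Y. Fogel, M. Feder, Universal supervised learning for individual data, preprint, 2018.

[10] D. Haussler, N. Littlestone, M.K. Warmuth, Predicting {0,1}-functions on randomly drawn points, Information and Computation 115 (1994) 248–292.

[11] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Annals of Statistics 28 (2000) 1302–1338.

[12] T. Lindeberg, Feature detection with automatic scale selection, International Journal of Computer Vision 30 (1998) 79–116.

[13] D. Meng, Y. Leung, Z. Xu, The strong convergence of visual classification method and its applications, Information Sciences 249 (2013) 85–95.

[14] N.G. Polson, D. Zantedeschi, Bayes with no shame: admissibility geometries of predictive inference, arXiv:2603.05335, 2026.

[15] B. Reznick, Forms derived from the arithmetic-geometric inequality, Mathematische Annalen 283 (1989) 431–464.

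[16] M.K. Richter, K.-C. Wong, Concave utility on finite sets, Journal of Economic Theory 115 (2004) 341–357.

[17] S.L. Sclove, C. Morris, R. Radhakrishnan, Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution, Annals of Mathematical Statistics 43 (1972) 1481–1490.

[18] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970, Chapters I and III.

[19] V.N. Vapnik, Statistical Learning Theory, Wiley, 1998.

[20] D.H. Wolpert, The lack of a priori distinctions between learning algorithms, Neural Computation 8 (1996) 1341–1390.

[21] Z.B. Xu, D.Y. Meng, W.F. Jing, A new approach for classification: visual simulation point of view, Lecture Notes in Computer Science 3497 (2005) 1–7.

[22] Y. Yang, Minimax nonparametric classification, Part I: rates of convergence, IEEE Transactions on Information Theory 45 (1999) 2271–2284.
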